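\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pd}{\partial}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}

\title{Inverse Ising inference on an unknown phylogeny:\\
asymptotically exact rescaling for weak random couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the samples in an alignment share a phylogeny, their pair correlations give biased estimates of the couplings between sites. We study this bias in the equilibrium model of Obermayer and Levine, with hidden ancestors, at zero field and under an explicit high-temperature condition. The couplings are independent, sign-symmetric and individually small, with the same total variance at every site. The tree has bounded degree and bounded couplings, and a fixed fraction of its nodes is observed. For $N$ sites and $M\gg N$ samples, we prove that the measured correlation matrix is asymptotically an increasing function of the coupling matrix, and we determine this function. We then show that it can be inverted, including its overall scale, from the measured spectrum alone. One matrix diagonalization therefore recovers the couplings from a single alignment with vanishing relative error, without the tree, its branch lengths or any background data. For Gaussian couplings, $M\gg N$ is necessary even if the tree and the ancestors are known. In contrast, bounded reweighting combined with any scalar rescaling leaves a bias that does not vanish.
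\end{abstract}

Inverse Ising inference seeks the direct interactions behind a set of observed correlations~\cite{NZB}. One of its main applications is the analysis of homologous protein sequences~\cite{Weigt,Morcos}. These sequences are related by descent, so their correlations reflect both the interactions and the tree. Separating the two contributions is a long-standing difficulty.

Obermayer and Levine~\cite{OL} modeled the entire alignment, with its unobserved ancestors, as one configuration of an Ising model. Couplings $J$ connect sites, and couplings $K$ connect neighbors on the tree. Their likelihood method uses a cluster expansion~\cite{CM}, requires the tree and background data, and has a cost exponential in the cluster size. They also noticed that on a linear chain, to first order in $J$, pair correlations are multiplied by $\cosh 2K$. Dividing by a factor of this form worked well in their simulations on trees, and much better than reweighting the samples. This raises two questions. Is rescaling the first term of an exact correction? And how much must be known about the phylogeny to apply that correction?

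Later studies found little benefit from phylogenetic weights in contact prediction~\cite{HW}, and examined the effect of phylogeny on covariance spectra and inferred contacts~\cite{QC,DLB}. Rodr\'iguez Horta et al.~\cite{RH} obtained a tractable likelihood for a Gaussian process on a known tree. Weinstein et al.~\cite{WAFM} proved, in a different and nonparametric model, that fitness cannot be identified from observed sequences alone. For independent samples of the Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta<1$, the correlation matrix is close to the resolvent $(1+\beta^2-J)^{-1}$~\cite{TAP,EG,BSXY}. We are not aware of an earlier counterpart for samples on a tree.

Here we answer both questions for small independent couplings with random signs, at zero field and high temperature (assumptions (A1)--(A3) below). For $M\gg N$ the measured correlation matrix satisfies
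\begin{equation}\label{eq:intro}
\hat C\approx f(J)=I+q_2J+q_3(J^2-\beta^2)+q_4(J^3-2\beta^2J)+\dots ,
\end{equation}
where $\beta^2$ is the total variance of the couplings at a site. The coefficients $q_\ell$ are determined by a self-consistent equation on the tree, and $q_2$ generalizes $\cosh2K$. The function $f$ is increasing, so the phylogeny acts only on the eigenvalues and preserves their order. This gives $J$ up to a scale. The scale might seem to be confounded with $q_2$, but the $q_\ell$ are moments of a probability measure, and its normalization fixes $\beta$. Nothing about the phylogeny needs to be supplied.

Transforming eigenvalues at fixed eigenvectors is familiar from covariance shrinkage~\cite{LW} and network reconstruction~\cite{Feizi,Segarra}. Our self-consistent equation is a tree analogue of the one that Bray and Moore derived with replicas for quantum spin glasses~\cite{BM}. The covariance bounds use the Gaussian decomposition of Bauerschmidt and Bodineau~\cite{BB}; see also Refs.~\cite{CE,MW}. The main difficulty is that the tree must be much larger than $N$, so that each column is a spin of very high dimension.

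Sec.~\ref{sec:methods} defines the problem and computes the covariance of the model. Only Secs.~\ref{sec:def} and~\ref{sec:Q} are needed to read the theorems in Sec.~\ref{sec:results}. Sec.~\ref{sec:discussion} discusses their scope.

\section{Methods}\label{sec:methods}

\subsection{Model and assumptions}\label{sec:def}

Let $T$ be a tree or forest with $n$ nodes, labeled by greek indices. Each node carries $N$ spins $x_{\alpha i}=\pm1$, and $\sigma_i\in\{\pm1\}^n$ denotes the column of site $i$. At zero field, the model of Ref.~\cite{OL} is
\begin{equation}\label{eq:model}
P(x\,|\,J)\propto\prod_i\nu_0(\sigma_i)\,\exp\Big(\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j\Big),\qquad
\nu_0(\sigma)\propto\exp\Big(\sum_{\{\alpha,\gamma\}\in T}K_{\alpha\gamma}\sigma_\alpha\sigma_\gamma\Big).
\end{equation}
We write $\ave{\cdot}$ for the average at fixed $J$, and $\E$ for the average over all randomness. One configuration is drawn, and its rows at $M$ nodes are observed. For weights $w_\alpha\ge0$ on these nodes with $\sum_\alpha w_\alpha=1$, put
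\[
\hat C_{ij}=\sum_\alpha w_\alpha x_{\alpha i}x_{\alpha j},\qquad C=\ave{\hat C}.
\]
The background correlation $\mu_{\alpha\gamma}$ is the product of $\tanh K$ along the path from $\alpha$ to $\gamma$, and is zero if there is no path. Let $\lambda=\|\mu\|$ be its operator norm. We take $N\to\infty$ under the following assumptions.

\begin{itemize}
\item[(A1)] Degrees in $T$ are at most $D$, and $0\le K_{\alpha\gamma}\le K_{\max}$. The weights may depend on the tree but not on the data, and $w_\alpha\le w_0/n$. In particular $n/w_0\le M\le n$.
\item[(A2)] $J$ is symmetric with zero diagonal. Its entries above the diagonal are independent, symmetrically distributed and bounded in absolute value by $\delta$, where $\delta^2\ln N\to0$. The variances $s_{ij}=\E J_{ij}^2$ satisfy $\sum_js_{ij}=\beta^2$ for every $i$, with $\beta\ge\beta_0>0$.
\item[(A3)] $\beta\lambda\le1/5$.
\end{itemize}

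Uniform weights on the leaves of a binary tree satisfy (A1) with $w_0=2$. Assumption (A2) covers couplings $\pm\beta/\sqrt d$ with random signs on any $d$-regular graph, or on an Erd\H{o}s--R\'enyi graph of mean degree $d$, if $d\gg\ln N$. It covers the SK model after conditioning on $|J_{ij}|\le N^{-1/3}$, which changes the law by less than any power of $N$. On a chain with coupling $K$ we have $\lambda\le\e^{2K}$. On a binary tree of any shape and depth with $\tanh K_{\alpha\gamma}\le R<1/\sqrt2$, comparison with the infinite $3$-regular tree gives $\lambda\le(1-R^2)/(1-\sqrt2R)^2$.

For $N\times N$ matrices we use the normalized Frobenius norm $\|B\|_N^2=\|B\|_F^2/N$, so that $\E\|J\|_N^2=\beta^2$. Positive constants $c$, and the constants implied by $\lesssim$, depend only on $D,K_{\max},w_0,\beta_0$. Terms $o(1)$ are uniform over trees and weights.

We use two facts about $J$. First, Ref.~\cite[Sec.~3.4]{BvH} gives $\Prob(\|J\|\ge2(1+\epsilon)\beta+t)\le N\exp(-t^2/c_\epsilon\delta^2)$ for $0<\epsilon\le1/2$. Hence, for large $N$,
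\begin{equation}\label{eq:Omega}
\Prob(\Omega^c)\le N^{-3},\qquad\text{where }\Omega=\{\|J\|\le b\},\quad b=9\beta/4 .
\end{equation}
Second, the eigenvalue distribution of $J/\beta$ converges in probability to the semicircle law $\varsigma(dt)=\sqrt{4-t^2}\,dt/2\pi$. This is Wigner's theorem for a variance profile with constant row sums~\cite{GNT}. Divide $[-2,2]$ into consecutive intervals $I_1,\dots,I_N$ of equal $\varsigma$-mass, and let $t_j$ be the $\varsigma$-mean of $I_j$. By Eq.~\eqref{eq:Omega}, the eigenvalues $z_1\le\dots\le z_N$ of $J$ then satisfy
\begin{equation}\label{eq:omega}
\E\,\omega^2\to0,\qquad\omega^2=\frac1N\sum_j(z_j-\beta t_j)^2 .
\end{equation}

\subsection{Consequences of a bounded susceptibility}

Call a law $\nu$ on a discrete cube \emph{$\Lambda$-stable} if, for every field $h$, the law proportional to $\e^{h\cdot x}\nu(x)$ has covariance $\preceq\Lambda I$. Call it \emph{even} if it is invariant under $x\to-x$.

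We need two standard inequalities for a density $p=\e^{-V}$ with $\nabla^2V\succeq H\succ0$. The Brascamp--Lieb inequality~\cite{BL} states that $\Var g\le\E[\nabla g^TH^{-1}\nabla g]$. If $H=I/a$, Talagrand's inequality~\cite{OV} states that $W_2^2(p',p)\le2a\KL(p'\|p)$, where $W_2$ is the quadratic Wasserstein distance.

\begin{lemma}\label{lem:stable}
(a) The law $\nu_0$, and any product of copies of it, is $\lambda$-stable.

(b) If $\nu$ is $\Lambda$-stable, $0\preceq B\preceq aI$ and $a\Lambda<1$, then the law proportional to $\e^{x^TBx/2}\nu(x)$ is $\Lambda/(1-a\Lambda)$-stable.

(c) If the law proportional to $\e^{x^TBx/2}$ is $\Lambda$-stable and $\|B\|\le a$, its covariance is $\succeq\e^{-4a^2\Lambda-2a}I$.
\end{lemma}

\begin{proof}
(a) In any field, the spins along a path of $T$ form a Markov chain. Across an edge, the conditional mean is affine with slope $\frac12[\tanh(h+K)-\tanh(h-K)]\in[0,\tanh K]$, for some effective field $h$. So $0\le\Cov(\sigma_\alpha,\sigma_\gamma)\le\mu_{\alpha\gamma}$, and the covariance has norm at most $\lambda$.

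(b) By continuity assume $B\succ0$. Fix a field $h$. Given $x$, draw $\phi$ from the Gaussian with mean $Bx$ and covariance $B$. The density of $\phi$ is proportional to $\e^{-\phi^TB^{-1}\phi/2}\sum_x\nu(x)\e^{(h+\phi)\cdot x}$, so its potential has Hessian $\succeq B^{-1}-\Lambda$. Therefore
\[
B\Cov(x)B+B=\Cov(\phi)\preceq(B^{-1}-\Lambda)^{-1},
\]
which rearranges to $\Cov(x)\preceq\Lambda(1-\Lambda B)^{-1}$.

(c) Since $|x|^2$ is constant, we may replace $B$ by $B+aI$, which we again take to be positive definite. Draw $\phi$ as in (b). Given $\phi$, the spins are independent with variances $\cosh^{-2}\phi_p\ge\e^{-\phi_p^2}$. Since $\E\phi_p^2\le4a^2\Lambda+2a$, the claim follows from $\Cov(x)\succeq\E\Cov(x|\phi)$ and Jensen's inequality.
\end{proof}

Let $G=\ave{xx^T}$ be the $nN\times nN$ covariance of Eq.~\eqref{eq:model}. Apply part (b) with $B=I\otimes(J+b)$, $a=9\beta/2$ and $\Lambda=1/(5\beta)$. We find that on $\Omega$ the model is $2/\beta$-stable, and by part (c),
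\begin{equation}\label{eq:Gbounds}
cI\preceq G\preceq(2/\beta)I .
\end{equation}
This remains true after deleting sites or edges of $T$.

\begin{lemma}\label{lem:tools}
Let $\nu$ be even and $\Lambda$-stable, with covariance $\Gamma$.

(a) For symmetric $B$, $\Var(x^TBx)\le32\Lambda^2\|B\|_F^2$. Hence $\|\Cov(xx^T,g)\|_F^2\le32\Lambda^2\Var g$ for every function $g$.

(b) The fourth cumulants satisfy $\sum_{q,r,s}\kappa_{pqrs}^2\le6912\Lambda^4$ for every $p$.

(c) If $\nu'$ is even with covariance $\Gamma'\preceq\Lambda I$, then $\|\Gamma-\Gamma'\|_F^2\le96\Lambda^2\KL(\nu'\|\nu)$.
\end{lemma}

\begin{proof}
Let $y=x+\sqrt{2\Lambda}\,\zeta$, with $\zeta$ an independent standard Gaussian vector. The density of $y$ is proportional to $\e^{-|y|^2/4\Lambda}\sum_x\nu(x)\e^{x\cdot y/2\Lambda}$, so its potential has Hessian $\succeq1/(4\Lambda)$. Thus $\Var g(y)\le4\Lambda\,\E|\nabla g|^2$. The covariance of $y$ is $\tilde\Gamma=\Gamma+2\Lambda I\preceq3\Lambda I$.

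(a) Computing $\Var(y^TBy)$ directly, and then bounding it by this inequality, gives
\[
\Var(x^TBx)+8\Lambda\E|Bx|^2+8\Lambda^2\|B\|_F^2\le16\Lambda\E|Bx|^2+32\Lambda^2\|B\|_F^2 .
\]
Now use $\E|Bx|^2\le\Lambda\|B\|_F^2$. The second claim follows by Cauchy--Schwarz and duality.

(b) The vectors $x$ and $y$ have the same fourth cumulants. For a symmetric tensor $\tau$, let $g=\sum\tau_{qrs}(y_qy_ry_s-3\tilde\Gamma_{qr}y_s)$. Then $\E[y_pg]=\sum\tau_{qrs}\kappa_{pqrs}$. The function $g$ and its first and second derivatives all have mean zero. Three applications of the variance inequality give $\E g^2\le36(4\Lambda)^3\|\tau\|_F^2$. Take $\tau_{qrs}=\kappa_{pqrs}$, and use Cauchy--Schwarz with $\E y_p^2\le3\Lambda$.

(c) Define $y'$ from $\nu'$ in the same way. Adding noise cannot increase relative entropy, so there is a coupling with $\E|y-y'|^2\le8\Lambda\KL(\nu'\|\nu)$. Write $\Gamma-\Gamma'=\E(y-y')y^T+\E y'(y-y')^T$. Each term has squared Frobenius norm at most $3\Lambda\E|y-y'|^2$.
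\end{proof}

\subsection{The self-consistent background}\label{sec:Q}

Interactions change the correlations between samples. To describe the change, let $\Psi(Q)$ be the covariance of the one-column law proportional to $\nu_0(\sigma)\exp(\beta^2\sigma^TQ\sigma/2)$. Put $\mathcal Q_y=\{Q\succeq0:\beta\|Q\|\le y\}$.

\begin{lemma}\label{lem:Q}
$\Psi$ is a Lipschitz map from $\mathcal Q_2$ into $\mathcal Q_{1/3}$. On $\mathcal Q_{1/3}$ it contracts Frobenius distances by a factor $36/49$. Its unique fixed point there,
\begin{equation}\label{eq:Q}
Q=\Psi(Q),
\end{equation}
has unit diagonal and satisfies $Q\succeq cI$ and $Q_{\alpha\gamma}\ge\mu_{\alpha\gamma}$.
\end{lemma}

\begin{proof}
For $Q\in\mathcal Q_y$ with $y\le2$, Lemma~\ref{lem:stable} and (A3) show that the one-column law is $1/(\beta(5-y))$-stable. Hence $\Psi(\mathcal Q_2)\subset\mathcal Q_{1/3}$. The derivative of $\Psi$ in direction $B$ is $\frac12\beta^2\Cov(\sigma\sigma^T,\sigma^TB\sigma)$. By Lemma~\ref{lem:tools}(a) its norm is at most $16(5-y)^{-2}\|B\|_F$, and the factor equals $36/49$ at $y=1/3$.

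The bound $Q\succeq cI$ follows from Lemma~\ref{lem:stable}(c). By the Griffiths inequalities, the iterates of $\Psi$ starting from $0$ have nonnegative entries. So does their limit $Q$, and then $\Psi(Q)\ge\Psi(0)=\mu$ entrywise.
\end{proof}

From now on $Q$ denotes this fixed point. Define
\begin{equation}\label{eq:resolvent}
A=Q^{-1}+\beta^2Q,\qquad\mathcal G=(A\otimes I-I\otimes J)^{-1}.
\end{equation}
Since $\beta\|Q\|\le1/3$, we have $A\succeq10\beta/3$. Thus $\mathcal G$ exists on $\Omega$, and $\|\mathcal G\|\le1/\beta$ there. We will show that $G$ is close to $\mathcal G$.

\subsection{Trees of bounded size}

In this subsection $n$ is bounded, and the terms $O(\cdot)$ and $o(\cdot)$ may depend on the bound. We write $G_{ij}=\ave{\sigma_i\sigma_j^T}$ for the $n\times n$ blocks of $G$, and similarly for other matrices. Put $\mathbf J=I\otimes J$, and define the self-energy $\Sigma=G^{-1}+\mathbf J$. Let $Y$ be $\Sigma$ with its diagonal blocks $\Sigma_{ii}$ set to zero.

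\begin{lemma}\label{lem:off}
$\E[\one_\Omega\|Y\|_F^2]=O(\delta^2N)$.
\end{lemma}

\begin{proof}
Write $\pd_{ij}=\pd/\pd J_{ij}$ and $S=\sigma_i\cdot\sigma_j$. Expressing fourth moments through cumulants gives
\[
\pd_{ij}G=\Cov(xx^T,S)=G(\pd_{ij}\mathbf J)G+\kappa^{ij},\qquad\kappa^{ij}_{pq}=\sum_\gamma\kappa_{p,q,\gamma i,\gamma j}.
\]
The first term cancels in the derivative of the self-energy:
\[
\pd_{ij}\Sigma=-G^{-1}\kappa^{ij}G^{-1}.
\]
By Eq.~\eqref{eq:Gbounds}, Cauchy--Schwarz in $\gamma$, and Lemma~\ref{lem:tools}(b),
\begin{equation}\label{eq:grad}
\sum_{i<j}\|\pd_{ij}\Sigma\|_F^2=O(N)\quad\text{on }\Omega .
\end{equation}
Also $\pd_{ij}^2G=\Cov(xx^T,(S-\ave S)^2)$ and $|S|\le n$. By Lemma~\ref{lem:tools}(a), both $\pd_{ij}G$ and $\pd^2_{ij}G$ have Frobenius norm $O(1)$ on $\Omega$. Hence so does $\pd_{ij}^2\Sigma$.

Negating row and column $i$ of $J$ preserves its law and the event $\Omega$. It amounts to flipping $\sigma_i$, and so negates $Y_{ij}$ for all $j$. Therefore $\E[\one_\Omega Y]=0$, and it suffices to bound the variance of $\one_\Omega Y$.

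We use the Efron--Stein inequality. Resample $J_{ij}$, and let $\Delta_{ij}$ be its change. If both matrices lie in the convex set $\Omega$, then $Y$ changes in Frobenius norm by at most
\[
2\delta\,\|\pd_{ij}\Sigma(J)\|_F+O(\Delta_{ij}^2).
\]
By Eq.~\eqref{eq:grad} and $\E\Delta_{ij}^4\le8\delta^2s_{ij}$, the expected squares sum to $O(\delta^2N)$. On $\Omega$ we have $\|Y\|_F^2=O(N)$, so the cases in which a matrix leaves $\Omega$ contribute $O(N^3\Prob(\Omega^c))=O(1)$ in total. This is $O(\delta^2N)$ because $\delta^2N\ge\beta^2$.
\end{proof}

\begin{lemma}\label{lem:small}
$\E[\one_\Omega\|G-\mathcal G\|_F^2]=o(N)$.
\end{lemma}

\begin{proof}
We find the diagonal blocks of $\Sigma$ by the cavity method. In this proof, $U\approx U'$ means that $\one_\Omega\|U-U'\|\to0$ in probability, uniformly in the site. All matrix blocks that occur are bounded on $\Omega$, so for them the convergence also holds in mean square.

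\emph{The cavity field.} Fix $i$. Let $\ave{\cdot}'$ be the average in the model without site $i$, and let $\E_i$ average over row $i$ of $J$. Suppose the remaining coupling matrix has norm at most $b$. This event contains $\Omega$ and is independent of row $i$. For fixed $v\in\mathbb R^n$, put
\[
\xi_j=v\cdot\sigma_j,\qquad Z(v)=\Big\langle\exp\sum_jJ_{ij}\xi_j\Big\rangle',\qquad V=\sum_js_{ij}\sigma_j\sigma_j^T .
\]
Jensen's inequality gives $Z\ge1$. For bounded $\xi$ we have $\ln\E\e^{J_{ij}\xi}=\frac12s_{ij}\xi^2+O(\delta^2s_{ij})$. With two independent replicas of the cavity model,
\begin{align*}
\E_iZ&=\big\langle\e^{v^TVv/2}\big\rangle'+O(\delta^2),\\
\E_iZ^2&=\Big\langle\exp\Big(\tfrac12v^T(V^{(1)}+V^{(2)})v+\sum_js_{ij}\xi^{(1)}_j\xi^{(2)}_j\Big)\Big\rangle'+O(\delta^2).
\end{align*}
By Lemma~\ref{lem:tools}(a), each entry of $V$ has cavity variance $O(\sum_js_{ij}^2)=O(\delta^2)$. The cross term has second moment $\sum_{j,l}s_{ij}s_{il}(\ave{\xi_j\xi_l}')^2$. This is also $O(\delta^2)$, since $s_{il}\le\delta^2$ and the matrix $\ave{\xi_j\xi_l}'$ has bounded operator norm. All exponents are bounded, so
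\[
\E_i\big(Z-\e^{v^T\ave V'v/2}\big)^2=O(\delta).
\]

In the full model, the columns other than $i$ have a density $p$ with respect to the cavity law. Since $Z\ge1$, we have $p\le\sum_\sigma\nu_0(\sigma)\exp(\sum_jJ_{ij}\sigma\cdot\sigma_j)$, and so $\E_i\ave{p^2}'=O(1)$. Cauchy--Schwarz applied to $\ave V-\ave V'=\ave{p\,(V-\ave V')}'$ gives $\ave V\approx\ave V'$. Thus
\begin{equation}\label{eq:cavity}
\ln Z(v)\approx\tfrac12\beta^2v^TP_iv,\qquad P_i=\beta^{-2}\sum_js_{ij}G_{jj}.
\end{equation}

\emph{Self-consistency.} The law of $\sigma_i$ is proportional to $\nu_0(\sigma)Z(\sigma)$, so $G_{ii}\approx H_i:=\Psi(P_i)$. On $\Omega$, Eq.~\eqref{eq:Gbounds} gives $P_i\in\mathcal Q_2$, and hence $H_i\in\mathcal Q_{1/3}$. Since $\Psi$ is Lipschitz,
\[
H_i\approx\Psi\Big(\beta^{-2}\sum_js_{ij}H_j\Big).
\]
The argument on the right is a convex combination of the $H_j$. By Lemma~\ref{lem:Q}, the number $\epsilon=\max_i\E[\one_\Omega\|H_i-Q\|_F]$ satisfies $\epsilon\le\frac{36}{49}\epsilon+o(1)$. Consequently $G_{ii}\approx Q$ and $P_i\approx Q$.

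\emph{The self-energy.} The function $\ln Z$ is convex, so each partial derivative lies between its left and right difference quotients. Apply Eq.~\eqref{eq:cavity} to these quotients, and then let the step tend to zero. This gives $\nabla\ln Z(\sigma)\approx\beta^2Q\sigma$. The gradient is the conditional mean of $\sum_jJ_{ij}\sigma_j$ given $\sigma_i=\sigma$. Therefore
\[
(\mathbf JG)_{ii}=\ave{\nabla\ln Z(\sigma_i)\,\sigma_i^T}\approx\beta^2Q^2 .
\]
The diagonal blocks of $\Sigma G=I+\mathbf JG$ read
\[
\Sigma_{ii}G_{ii}=I+(\mathbf JG)_{ii}-(YG)_{ii}.
\]
By Lemma~\ref{lem:off}, $\sum_i\E[\one_\Omega\|(YG)_{ii}\|_F^2]=o(N)$. Since $G_{ii}\succeq cI$ and $(I+\beta^2Q^2)Q^{-1}=A$, it follows that $\E[\one_\Omega\|\Sigma-A\otimes I\|_F^2]=o(N)$. Finally, $G-\mathcal G=G(A\otimes I-\Sigma)\mathcal G$.
\end{proof}

\subsection{Trees of arbitrary size}

The estimates of the last subsection deteriorate as $n$ grows. Lemmas~\ref{lem:tools}(c) and~\ref{lem:Q} do not, and they allow us to cut a large tree into bounded pieces.

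\begin{proposition}\label{prop:G}
With no restriction on $n$, $\E[\one_\Omega\|G-\mathcal G\|_F^2]=o(nN)$.
\end{proposition}

\begin{proof}
Fix $k$ and root each component of $T$. Repeatedly choose a deepest node whose remaining subtree has at least $k$ nodes, and detach that subtree. This removes at most $n/k$ edges and leaves a forest with components of at most $Dk$ nodes. Mark the quantities of this forest by a tilde. The forest still satisfies (A3).

Given $J$, its components are independent. By uniqueness, $\tilde Q$ is the direct sum of their fixed points. Summing Lemma~\ref{lem:small} over components gives $\E[\one_\Omega\|\tilde G-\tilde{\mathcal G}\|_F^2]=o(nN)$ at fixed $k$.

The two Hamiltonians differ by at most $K_{\max}Nn/k$, so the relative entropy of the two Gibbs laws is at most twice this number. Lemma~\ref{lem:tools}(c) gives $\|G-\tilde G\|_F^2\lesssim nN/k$ on $\Omega$.

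The same argument for one column gives $\|\Psi(\tilde Q)-\tilde\Psi(\tilde Q)\|_F^2\lesssim n/k$. Moreover,
\[
\|Q-\tilde Q\|_F\le\tfrac{36}{49}\|Q-\tilde Q\|_F+\|\Psi(\tilde Q)-\tilde\Psi(\tilde Q)\|_F .
\]
Since $Q,\tilde Q\succeq cI$, we obtain $\|A-\tilde A\|_F^2\lesssim n/k$, and then $\|\mathcal G-\tilde{\mathcal G}\|_F^2\lesssim nN/k$ on $\Omega$. Combine the three estimates, let $N\to\infty$, and then let $k\to\infty$.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The effect of phylogeny on pair correlations}

Let $\rho$ be the $w$-average of the spectral measures of $Q$ at the observed nodes. It is a probability measure on $[c,1/(3\beta)]$ with moments
\[
q_\ell=\int s^\ell\rho(ds)=\sum_\alpha w_\alpha(Q^\ell)_{\alpha\alpha},\qquad q_0=q_1=1 .
\]
For $|z|\le b$, define
\begin{equation}\label{eq:f}
f(z)=\int u(s,z)\,\rho(ds),\qquad u(s,z)=\frac{1}{s^{-1}+\beta^2s-z}.
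\end{equation}
Extend $f$ along its tangents outside $[-b,b]$. The function $u$ is bounded above and below by positive constants, and so is $f'=\int u^2d\rho$. Thus $f$ is increasing, and both $f$ and $f^{-1}$ are Lipschitz.

\begin{theorem}\label{thm:forward}
Under (A1)--(A3),
\[
\E\|C-f(J)\|_N^2=o(1),\qquad\E\|\hat C-f(J)\|_N^2\lesssim\frac NM+o(1).
\]
\end{theorem}

\begin{proof}
Let $G_{\alpha\alpha}$ and $\mathcal G_{\alpha\alpha}$ be the $N\times N$ blocks belonging to node $\alpha$. On $\Omega$ we have $C=\sum w_\alpha G_{\alpha\alpha}$ and $f(J)=\sum w_\alpha\mathcal G_{\alpha\alpha}$. By convexity,
\[
\|C-f(J)\|_F^2\le\frac{w_0}{n}\|G-\mathcal G\|_F^2,
\]
and Proposition~\ref{prop:G} applies. On $\Omega$, Lemma~\ref{lem:tools}(a) also gives $\Var\hat C_{ij}\lesssim\sum w_\alpha^2\lesssim1/M$, so $\ave{\|\hat C-C\|_N^2}\lesssim N/M$. Outside $\Omega$ the squared errors are $O(N)$, and they are negligible by Eq.~\eqref{eq:Omega}.
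\end{proof}

The Chebyshev polynomials $U_\ell(t/2)=1,\ t,\ t^2-1,\dots$ are orthonormal for $\varsigma$, and $\sum_\ell r^\ell U_\ell(t/2)=(1-rt+r^2)^{-1}$. Taking $r=\beta s$ gives
\begin{equation}\label{eq:cheb}
f(\beta t)=\sum_{\ell\ge0}a_\ell U_\ell(t/2),\qquad a_\ell=\beta^\ell q_{\ell+1},\qquad|t|\le2 .
\end{equation}
This is the series in Eq.~\eqref{eq:intro}. For independent samples $Q=I$, and $f$ reduces to $f_0(z)=(1+\beta^2-z)^{-1}$.

\subsection{Inference without the tree}

The estimator uses only $\hat C$, for instance with uniform weights, and an integer $m\ge1$.

\begin{enumerate}
\item Diagonalize $\hat C=\sum_j\hat c_jv_jv_j^T$, with $\hat c_1\le\dots\le\hat c_N$.
\item Replace the eigenvalues by the semicircle quantiles: $\hat W=\sum_jt_jv_jv_j^T$.
\item Return $\hat J=\hat W/\hat\tau_m$, where
\begin{equation}\label{eq:tau}
\hat\tau_m=\sum_{\ell=0}^{m-1}(-1)^\ell\binom m{\ell+1}\hat a_\ell,\qquad
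\hat a_\ell=\sum_j\hat c_j\int_{I_j}U_\ell(t/2)\,\varsigma(dt).
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:blind}
Under (A1)--(A3), uniformly in $m$,
\begin{align}
\E\|\beta\hat W-J\|_N^2&\lesssim\frac NM+o(1),\label{eq:direction}\\
\E(\hat\tau_m-1/\beta)^2&\lesssim4^m\Big(\frac NM+o(1)\Big)+\e^{-cm}.\label{eq:scale}
\end{align}
Consequently, if $M/N\to\infty$ and $m\to\infty$ slowly enough, at a rate that does not depend on the tree, then
\[
\frac{\|\hat J-J\|_F}{\|J\|_F}\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Put $\eta=\|\hat C-f(J)\|_N$. Since $f$ is increasing, the ordered eigenvalues of $f(J)$ are $f(z_j)$. The Hoffman--Wielandt inequality and the definition of $\omega$ give
\begin{equation}\label{eq:HW}
\|\hat C-f(\beta\hat W)\|_N^2=\frac1N\sum_j\big(\hat c_j-f(\beta t_j)\big)^2\lesssim\eta^2+\omega^2 .
\end{equation}
Hence $\|f(\beta\hat W)-f(J)\|_N^2\lesssim\eta^2+\omega^2$.

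For symmetric matrices $B,B'$ with eigenpairs $(b_i,e_i)$ and $(b'_j,e'_j)$, one has
\[
\|g(B)-g(B')\|_F^2=\sum_{i,j}\big(g(b_i)-g(b'_j)\big)^2(e_i\cdot e'_j)^2 .
\]
So a Lipschitz function is also Lipschitz on symmetric matrices in Frobenius norm. Taking $g=f^{-1}$, and using Theorem~\ref{thm:forward} and Eq.~\eqref{eq:omega}, proves Eq.~\eqref{eq:direction}.

Let $\hat c(t)=\hat c_j$ on $I_j$. The $\hat a_\ell$ are the Chebyshev coefficients of this step function. By Bessel's inequality, Eq.~\eqref{eq:HW} and $\sum_j|I_j|^2\le16$,
\[
\sum_\ell(\hat a_\ell-a_\ell)^2\le\int\big(\hat c(t)-f(\beta t)\big)^2\varsigma(dt)\lesssim\eta^2+\omega^2+\frac1N .
\]
The binomial coefficients in Eq.~\eqref{eq:tau} have squares summing to at most $4^m$. This accounts for the first term of Eq.~\eqref{eq:scale}. For the exact coefficients $a_\ell=\beta^{-1}\int(\beta s)^{\ell+1}\rho(ds)$, the binomial theorem and the normalization of $\rho$ give
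\begin{equation}\label{eq:sumrule}
\sum_{\ell=0}^{m-1}(-1)^\ell\binom m{\ell+1}a_\ell=\frac1\beta-\frac1\beta\int(1-\beta s)^m\rho(ds).
\end{equation}
Since $c\le\beta s\le1/3$ on the support of $\rho$, the last integral is at most $\e^{-cm}$. This proves Eq.~\eqref{eq:scale}. The final claim follows because $\|J\|_N-\beta\to0$ in probability.
\end{proof}

\paragraph{The interaction graph.}
Suppose that $J_{ij}=\pm\beta/\sqrt d$, with random signs, on an unknown $d$-regular graph with $d\gg\ln N$. Declare an edge when $|\hat W_{ij}|>1/(2\sqrt d)$. Each mistake adds at least $\beta^2/4d$ to $\|\beta\hat W-J\|_F^2$. By Eq.~\eqref{eq:direction}, the expected number of false or missed edges is a fraction $O(N/M)+o(1)$ of the number of true edges.

\paragraph{The number of samples.}
For Gaussian couplings, the order $N/M$ in Eq.~\eqref{eq:direction} cannot be improved, even with complete knowledge of the history.

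\begin{proposition}\label{prop:lower}
Assume (A1), (A3) and $M\le N^3$. Let the $J_{ij}$ be independent centered Gaussians of variance $\beta^2/(N-1)$, with $\beta\ge\beta_0$. Every estimator $J'$, even one that is given $T$, $K$, $\beta$ and all hidden spins, satisfies $\E\|J'-J\|_N^2\ge c\min(1,N/M)$ for large $N$.
\end{proposition}

\begin{proof}
The Fisher information of $x$ about $J_{ij}$ is $\Var(\sigma_i\cdot\sigma_j)$. On $\Omega$ this is $\lesssim n$ by Lemma~\ref{lem:tools}(a), and it is always at most $n^2$. Eq.~\eqref{eq:Omega} also holds for Gaussian entries, so the mean information is $\lesssim M$. The van Trees inequality~\cite{GL} bounds the mean squared error below by the reciprocal of the mean information plus the information of the prior, here $(N-1)/\beta^2$. Apply it given all other couplings, and use Jensen's inequality. This gives $\E(J'_{ij}-J_{ij})^2\ge c/(M+N)$. Now sum over pairs.
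\end{proof}

\subsection{Comparison with reweighting and scalar rescaling}

The scheme of Ref.~\cite{OL} multiplies the weighted off-diagonal correlations by a number $\theta\in(0,1]$, and then treats the samples as independent. The choice $\theta=1$ is reweighting alone. To isolate the bias we remove all sampling noise, and put $C_\theta=(1-\theta)I+\theta C$.

We consider two ways of inverting $C_\theta$. The mean-field estimate is $J^{\rm MF}_\theta=-\off(C_\theta^{-1})$, where $\off$ sets the diagonal to zero. The exact maximum-entropy estimate $J^{\rm ME}_\theta$ is the coupling matrix of the zero-field Ising model on $N$ spins whose correlation matrix is $C_\theta$.

\begin{theorem}\label{thm:bias}
Assume (A1)--(A3), and suppose the samples are correlated in the sense that $\sum_\alpha w_\alpha\sum_{\gamma\ne\alpha}\mu_{\alpha\gamma}^2\ge v_0>0$. There is $c>0$, depending also on $v_0$, such that with probability tending to one,
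\[
\inf_{0<\theta\le1}\|J^{\rm ME}_\theta-J\|_N\ge c\qquad\text{and}\qquad\inf_{0<\theta\le1}\|J^{\rm MF}_\theta-J\|_N\ge c .
\]
\end{theorem}

The extra hypothesis holds for every choice of weights if each observed node has an edge with $K$ bounded away from zero.

\begin{proof}
We work on $\Omega$. Error terms tend to zero in probability, uniformly in $\theta$. Lemma~\ref{lem:Q} gives $q_2\ge1+v_0$, so $\rho$ has variance at least $v_0$. Cauchy--Schwarz gives $q_3=q_1q_3\ge q_2^2\ge(1+v_0)q_2$.

\emph{Maximum entropy.} Let $C_0$ be the correlation matrix of the $N$-spin model with couplings $J$. By Theorem~\ref{thm:forward} with $n=1$, $\|C_0-f_0(J)\|_N=o(1)$. The relative entropy between the models with couplings $J_\theta^{\rm ME}$ and $J$ is at most its symmetrized version, which equals $\frac12\tr[(J^{\rm ME}_\theta-J)(C_\theta-C_0)]$. Since $C_\theta\preceq(2/\beta)I$, Lemma~\ref{lem:tools}(c) yields
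\[
\|C_\theta-C_0\|_N\lesssim\|J^{\rm ME}_\theta-J\|_N .
\]
On the other hand, Theorem~\ref{thm:forward} and Eqs.~\eqref{eq:omega} and~\eqref{eq:cheb} give
\[
\|C_\theta-C_0\|_N^2\ge\beta^2(\theta q_2-1)^2+\beta^4(\theta q_3-1)^2-o(1).
\]
Because $q_3\ge(1+v_0)q_2$, at least one of the two squares exceeds a positive constant.

\emph{Mean field.} Put $F=1-\theta+\theta f$ and $g=(f-1)/F$. We have $J_\theta^{\rm MF}=\theta\off[(C-I)C_\theta^{-1}]$. The map $y\mapsto(y-1)/(1-\theta+\theta y)$ is Lipschitz on $[c,\infty)$, uniformly in $\theta$. Hence $\|J^{\rm MF}_\theta-\theta\off g(J)\|_N=o(1)$. On $[-b,b]$,
\[
g''=\frac{(1-\theta)f''+\theta(ff''-2f'^2)}{F^3}.
\]
Here $f''=2\int u^3d\rho\ge c$. Writing $\bar u=u(\bar s,z)$, we also have
\[
ff''-2f'^2=\iint u\bar u\,(u-\bar u)^2\rho(ds)\rho(d\bar s)\ge cv_0,
\]
since $\pd_su=(s^{-2}-\beta^2)u^2\ge c$. Thus $g''\ge c$.

Every convex function has nonnegative $\varsigma$-integral against $t^2-1$. To see this, subtract its chord through $t=\pm1$, which does not change the integral. It follows that $\int g(\beta t)(t^2-1)\varsigma(dt)\ge c$.

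Now test the error against $B=\off(J^2)$. This matrix has bounded norm and zero diagonal. Also $\|B-(J^2-\beta^2)\|_N=o(1)$, because each $(J^2)_{ii}$ has mean $\beta^2$ and variance at most $\delta^2\beta^2$. By the semicircle law,
\begin{equation}\label{eq:indirect}
\frac1N\tr\big[(J^{\rm MF}_\theta-J)B\big]=\theta\beta^2\int g(\beta t)(t^2-1)\varsigma(dt)+o(1)\ge c\theta-o(1).
\end{equation}
So the error is at least $c\theta-o(1)$. Since $g$ is bounded, it is also at least $\beta-O(\theta)-o(1)$. For every $\theta$, one of these two bounds exceeds a positive constant.
\end{proof}

Eq.~\eqref{eq:indirect} shows what remains after scalar rescaling. Part of the indirect correlation along paths of length two is reported as a direct coupling.

\section{Discussion}\label{sec:discussion}

\subsection{The linear chain}

At fixed $K$, $Q$ tends to $\mu$ as $\beta\to0$. For a long chain with uniform weights, $\rho$ then becomes the law of $(\cosh2K-\sinh2K\cos\varphi)^{-1}$, with $\varphi$ uniform. Laplace's integral for the Legendre polynomials gives
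\[
q_{\ell+1}=P_\ell(\cosh2K),\qquad q_2=\cosh2K,\qquad q_3=\tfrac12(3\cosh^22K-1).
\]
The first coefficient is the rescaling factor of Ref.~\cite{OL}. Longer paths of interactions are amplified by larger factors, which is why no single factor corrects them all.

\subsection{Why the tree is not needed}

Pair correlations alone cannot separate $J$ from $K$ in general. For two sites, they provide one number for two unknowns. Theorem~\ref{thm:blind} uses two further pieces of information. Independence of the couplings fixes the shape of the spectrum of $J$, so the measured spectrum reveals the function $t\mapsto f(\beta t)$. The form of Eq.~\eqref{eq:f} then fixes $\beta$ through Eq.~\eqref{eq:sumrule}.

The first step is stable. The second extrapolates from the higher moments of a measure to its total mass, and amplifies errors by up to $2^m$. We do not claim that it is rate-optimal. It can be omitted if only the ranking of the couplings is wanted.

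\subsection{Limitations}

The theorems concern the equilibrium model~\eqref{eq:model}, in which selection acts at every node. They make no claim about Markov substitution models. They are asymptotic, and we have not made the terms $o(1)$ explicit.

We do not expect the constant in (A3) to be sharp, since for independent SK samples the resolvent formula holds for all $\beta<1$~\cite{EG,BSXY}. The SK simulations of Ref.~\cite{OL} use $\beta=0.25/\cosh2K_0$, which is outside (A3) already at $K_0=0$. On perfect binary trees with $2\tanh^2K>1$, $\lambda$ diverges with the depth, and (A3) eventually fails for every fixed $\beta$.

Protein alignments have strong fields, unequal numbers of contacts per site, and $21$ states. With fields or unequal variance sums, we expect the blocks $\Sigma_{ii}$ to depend on the site, so that a correction of the eigenvalues alone would not be exact. Whether the tree can be dispensed with in that setting remains open.

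\section{Conclusions}

For small independent couplings with random signs and equal variance sums, at zero field and high temperature, phylogeny transforms the coupling matrix through one increasing function. The rescaling proposed by Obermayer and Levine corrects the linear term of this function, and neither scalar rescaling nor bounded reweighting removes the rest. Under the same assumptions, the whole function can be read off from the spectrum of a single alignment with $M\gg N$ samples. The couplings can then be recovered consistently without reconstructing the tree or the ancestors.

\end{document}
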